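\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\ubs}{\texttt{U-BS}\xspace}
\newcommand{\tbs}{\texttt{T-BS}\xspace}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tK}{\widetilde K}

\title{On Bike Spreading in Streets with One and Two Lanes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Bike Spreading problem of Costa and Silvestri, the operator of a dockless service leaves equal batches of bikes in $k$ of $n$ zones, and customers move them for $\tau$ steps of a Markov chain.
The outcome is scored by the sum of the square roots of the loads (\ubs) or by the number of loads that reach a threshold (\tbs).
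Both versions are NP-hard, and a greedy algorithm has ratio $1-1/e$ for \ubs.
We ask how much an algorithm can gain from geometry when the zones are grid cells, rides join only adjacent cells, and $\tau$ is part of the input.
We show that for \ubs it gains nothing even on the $2\times N$ grid: any constant ratio achievable there is achievable, up to $\epsilon$, on all graphs.
On this grid it is NP-hard to achieve ratio $0.7731\ldots+\epsilon$ for \ubs, or ratio $n^{-1/45}$ for \tbs.
These lower bounds use a horizon $\tau$ that is polynomial in $n$.
For \ubs, width two is the exact boundary: on the $1\times N$ grid we give a polynomial-time approximation scheme for all transition probabilities and all horizons.
\end{abstract}

\section{Introduction}
In a \emph{free-floating bike-sharing system}, a bike stays wherever its last ride ended, so the operator has to keep the whole service area supplied.
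Costa and Silvestri \cite{CS} proposed to let the customers do most of this work.
The operator delivers batches of bikes to a few zones, the \emph{seeds}, and ordinary rides scatter them during the next $\tau$ steps.
The \emph{Bike Spreading problem} asks for the best seeds.
Its threshold version \tbs counts the zones that end up with enough bikes, while its uniform version \ubs adds up the square roots of the loads.
Costa and Silvestri proved that both versions are NP-hard and that the greedy algorithm is a $(1-1/e)$-approximation for \ubs.

Their reductions and their algorithm treat the city as an arbitrary graph, whereas the zones in their experiments are the cells of a grid.
Geometry is therefore a natural place to look for better guarantees.
The most favorable assumption is that a ride can only reach an adjacent cell, and the simplest cities are long thin grids, which we call \emph{streets}.
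A street with two lanes is outerplanar and has pathwidth two, so one may expect dynamic programming to give an approximation scheme.

We show that this expectation is false unless P${}={}$NP.
A cut across the street has only two edges, but a bike can cross it at any of $\tau$ times, and the time of the crossing can encode a destination.
We build a street where the slow lane releases the bikes of each seed according to a prescribed distribution of delays, and the fast lane turns delays into positions.
This street imitates an arbitrary stochastic matrix.
We also show that a single lane, although it allows delays and traffic in both directions, is much more restrictive.

Our results are as follows, where $n$ is the number of zones and
\[
\alpha=\frac1e\sum_{j\ge1}\frac{\sqrt j}{j!}=0.7731\ldots
\]
\begin{itemize}
\item In Section~\ref{sec:two}, we study two-lane streets with $\tau\le n$.
We prove that a polynomial-time algorithm with constant ratio $\rho$ for \ubs on these instances gives ratio $\rho-\epsilon$ on all instances, and that ratio $\alpha+\epsilon$ is NP-hard on them (Theorem~\ref{thm:ubs}).
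The same street makes ratio $n^{-1/45}$ NP-hard for \tbs, even with a threshold of one bike (Theorem~\ref{thm:tbs}).
\item In Section~\ref{sec:onehard}, we prove that solving \ubs exactly is NP-hard even on one lane, when $\tau$ is written in binary (Theorem~\ref{thm:onehard}).
\item In Section~\ref{sec:ptas}, we give a polynomial-time approximation scheme (PTAS) for \ubs on one lane, with no assumption on the probabilities or on $\tau$ (Theorem~\ref{thm:ptas}).
Hence the width in Theorem~\ref{thm:ubs} cannot be reduced unless P${}={}$NP.
\end{itemize}
The lower bounds concern the problem as defined in \cite{CS}, where $\tau$ is part of the input.
They do not apply to the horizons $\tau\le5$ that \cite{CS} expects in practice, for which streets are easy (see Section~\ref{sec:problem}).

\section{Preliminaries}

\subsection{Concave coverage and geometry}
The guarantee of \cite{CS} comes from the theorem of Nemhauser, Wolsey, and Fisher \cite{NWF} on monotone submodular functions.
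Sharper results are known for \emph{concave coverage}, where we choose $k$ sets and each element contributes a concave function of the number of chosen sets that contain it.
Dudycz et al.\ \cite{DMMS} and Barman, Fawzi, and Ferm\'e \cite{BFF} found the optimal ratios for large classes of functions, and Fahrbach et al.\ \cite{FLZ} gave faster algorithms.
For the square root the optimal ratio is $\alpha$.
The constant in Theorem~\ref{thm:ubs} is thus not new, and on unrestricted graphs the hardness of \ubs follows from \cite{BFF} by a normalization.
Our contribution is that all of the hardness of \ubs is already present on two lanes, and that one lane admits a PTAS.

For ordinary maximum coverage, geometry often helps.
Chaplick et al.\ \cite{CDRS} gave approximation schemes for several families of planar objects, and Bhore, Chan, and Manurangsi \cite{BCM} beat $1-1/e$ for many more.
Those results concern unions of objects and do not cover the real-valued loads produced by a Markov chain.
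We know of no earlier published work on the approximability of Bike Spreading on restricted graphs.

\subsection{Known results and techniques}
An algorithm has \emph{ratio} $\rho\le1$ if it always returns a solution with at least $\rho$ times the optimal value.
We say that a ratio is NP-hard if achieving it in polynomial time implies P${}={}$NP.
We use the NP-completeness of Exact Cover by 3-Sets \cite{GJ} and the next two theorems.

\begin{theorem}[{\cite[Theorem 4 and Proposition B.3]{BFF}}]\label{thm:bff}
Given subsets $T_1,\dots,T_r$ of a set $U$ and an integer $k$, consider maximizing
$C(I)=\sum_{a\in U}\sqrt{|\{i\in I: a\in T_i\}|}$
over the sets $I\subseteq[r]$ of size $k$.
For every constant $\epsilon>0$, ratio $\alpha+\epsilon$ is NP-hard.
\end{theorem}

\begin{theorem}[\cite{Zuc}]\label{thm:zuc}
For every constant $\delta>0$, ratio $r^{-1+\delta}$ is NP-hard for Maximum Independent Set on graphs with $r$ vertices.
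\end{theorem}

We also borrow several ideas.
Producing a distribution of delays by a chain of memoryless stages with exits is the method of stages of Erlang and Cox \cite{Cox}.
Expressing independence by one linear condition per vertex is familiar from maximum feasible subsystems \cite{AK}.
Our approximation scheme uses the path switching of Karlin and McGregor \cite{KM}, the shifting technique \cite{HM,Baker}, the concave Poisson relaxation of Dughmi, Roughgarden, and Yan \cite{DRY}, and pipage rounding \cite{AS}.
We prove the versions that we need.

\section{The Bike Spreading problem on streets}\label{sec:problem}
An instance consists of a set $V$ of $n$ zones, a rational stochastic matrix $P$ indexed by $V$, and positive integers $k\le n$, $L$, and $\tau$.
All numbers are written in binary.
The entry $P(u,v)$ is the probability that a bike in $u$ is in $v$ one step later, and we let $K=P^\tau$.
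For a nonnegative matrix $A$ and a set $I$ of its rows, we write
\[
A(I,v)=\sum_{i\in I}A(i,v),\qquad \sigma_A(I)=\sum_v\sqrt{A(I,v)}.
\]
If $L$ bikes are placed in each zone of a seed set $S$, the final (expected) load of $v$ is $L\cdot K(S,v)$.

\paragraph*{\tbs version}
Given also a threshold $\gamma>0$, a zone is \emph{served} if $L\cdot K(S,v)\ge\gamma$.
The goal is to find $k$ seeds that serve as many zones as possible.

\paragraph*{\ubs version}
The goal is to find $k$ seeds that maximize the \emph{spread} $\sigma_K(S)$.
We omit the factor $\sqrt L$, which does not affect ratios.

\begin{definition}
An instance is a \emph{street with $w$ lanes} if $V$ is the set of cells of a $w\times N$ grid, and $P(u,v)>0$ only when $u=v$ or the cells $u$ and $v$ share a side.
\end{definition}

For nonnegative vectors $x,y$ indexed by a set $Z$, we have
\begin{equation}\label{eq:sqrt}
\Big|\sum_{v\in Z}\sqrt{x_v}-\sum_{v\in Z}\sqrt{y_v}\Big|
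\le\sum_{v\in Z}\sqrt{|x_v-y_v|}
\le\sqrt{|Z|\cdot\|x-y\|_1}.
\end{equation}
Repeated squaring with rounding gives a rational stochastic matrix within $2^{-b}$ of $K$, in time polynomial in $b$ and in the input length, since each squaring at most doubles the $\ell_1$ error of the rows.
Moreover, $\sigma_A(I)\ge1$ whenever $A$ is stochastic and $I\ne\emptyset$.
By \eqref{eq:sqrt}, an approximation algorithm for \ubs may therefore treat $K$ as known, at an exponentially small cost in the ratio.

We remark that streets with one or two lanes are easy when $\tau$ is small.
The load of a cell depends only on the seeds within $\tau$ columns of it.
We can thus sweep the street while remembering the number of seeds used and their positions in the last $2\tau$ columns.
This solves \tbs, and \ubs up to numerical precision, in time $2^{O(\tau)}$ times a polynomial in the input length.

\section{Theoretical analysis}
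We first prove the lower bounds for two lanes.
Then we show that \ubs on one lane is NP-hard and has a PTAS.

\subsection{Hardness of approximation on two lanes}\label{sec:two}

\paragraph*{A street that imitates a matrix.}
Let $A$ be a rational stochastic matrix with $r$ rows and $c$ columns, and let $Q\ge\max\{r,c+3,40\}$ be an integer. We set
\[
m=Q^{21},\quad \nu=Q^{22},\quad W=Q^{42},\quad D=m\nu=QW,\quad
\tau=(c+2)D,\quad N=(c+3)D.
\]
We have not tried to optimize the exponents.
The street has a \emph{slow lane} $a_1,\dots,a_N$ and a \emph{fast lane} $b_1,\dots,b_N$.
Hence $\tau\le n=2N\le2Q^2W=2Q^{44}$.
In the fast lane, a bike moves from $b_x$ to $b_{x+1}$ with probability one, and $b_N$ is absorbing.

For $i\in[r]$ and $j\in[c]$, let $d_{ij}=i+jm$, and note that $d_{ij}\le r+cm\le\nu-1$.
\emph{Ramp} $i$ consists of the cells $a_{i\nu+d}$ with $0\le d\le d_{ic}$.
The ramps are disjoint and lie in columns smaller than $(r+1)\nu\le D$.
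The \emph{head} of ramp $i$ is $h_i=a_{i\nu}$, and its $j$-th \emph{exit} is $a_{i\nu+d_{ij}}$.
The slow lane works as follows.
\begin{itemize}
\item In each step, a bike leaves a head with probability $1/W$ and any other ramp cell with probability $1/(\nu+1)$. Otherwise it stays.
\item A bike that leaves the $j$-th exit of ramp $i$ moves to the adjacent fast cell with probability $A(i,j)/\sum_{j'\ge j}A(i,j')$, where $0/0=1$. In every other case, a bike that leaves a ramp cell moves to the next slow cell.
\item The slow cells outside the ramps are absorbing.
\end{itemize}
No bike passes the last exit of its ramp, and a bike from $h_i$ takes the $j$-th exit with probability $A(i,j)$.
The street can be built in time polynomial in $Q$ and in the length of $A$.

Column $j$ of $A$ is represented by the fast cells $y_{j,t}=b_{\tau-jD-t}$ with $t\in[D]$.
All these cells are distinct and lie in columns at least $D$.
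Let $g(t)=\frac1W(1-\frac1W)^{t-1}$.
For $I\subseteq[r]$, we define the \emph{ideal load} by
\[
K^*(I,y_{j,t})=A(I,j)\,g(t),
\]
and $K^*(I,v)=0$ on all other cells.
The next lemma shows that the heads produce almost the ideal load, and that all other seeds are useless outside a small set of cells.

\begin{lemma}\label{lem:sim}
Let $S$ be any set of at most $r$ cells, and let $I=\{i:h_i\in S\}$.
There is a set $X$ of at most $W/Q^3$ cells such that
\[
\sum_{v\notin X}|K(S,v)-K^*(I,v)|\le Q^{-5}.
\]
\end{lemma}
\begin{proof}
Consider first a bike that starts at $h_i$.
Let $G$ be the time at which it leaves the head, so that $\Pr[G=t]=g(t)$.
Let $J$ be the exit that it takes, and let $d=d_{iJ}$.
After the head, the bike visits $d$ slow cells.
Given $J$, the times spent in them are independent and geometric, with mean $\nu+1$ and variance $\nu(\nu+1)$.
Write their sum as $d(\nu+1)+Y$.
Then $G$ is independent of $(J,Y)$, and
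\[
\E[Y^2]\le(\nu-1)\nu(\nu+1)\le Q^{66}.
\]
The bike enters the fast lane in column $i\nu+d$ at time $T=G+d(\nu+1)+Y$.
Since $d\nu=i\nu+JD$, we have
\begin{equation}\label{eq:pos}
i\nu+d+(\tau-T)=\tau-JD-(G+Y).
\end{equation}
The index $i$ has canceled, so the $j$-th exits of all ramps feed the same cells.
Indeed, if $G+Y\in[D]$, the right side of \eqref{eq:pos} is at least $D>i\nu+d$.
Thus $T<\tau$, and at time $\tau$ the bike is in $y_{J,G+Y}$.

Let $\pi$ be the law of $(J,G+Y)$, and let $\pi^*$ be the law of $(J,G)$.
Shifting $G$ by an integer $y$ changes its law by $2(1-(1-1/W)^{|y|})\le2|y|/W$ in $\ell_1$ norm.
By conditioning on $(J,Y)$, we get $\|\pi-\pi^*\|_1\le2\E|Y|/W\le2Q^{-9}$.
Let $\Omega=[c]\times[D]$, so that $\pi^*(\Omega^c)=(1-1/W)^D\le e^{-Q}$. Then
\begin{align*}
\sum_v|K(h_i,v)-K^*(\{i\},v)|
&\le\sum_{\omega\in\Omega}|\pi(\omega)-\pi^*(\omega)|+\pi(\Omega^c)\\
&\le\|\pi-\pi^*\|_1+\pi^*(\Omega^c)\le 2Q^{-9}+e^{-Q}\le Q^{-6}.
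\end{align*}

Consider now a bike that starts at a cell $s$ that is not a head.
We claim that, with probability at least $1-Q^{-6}$, it ends in a fixed set $X_s$ of at most $Q^{38}$ cells.
If $s$ is outside the ramps, the motion is deterministic and one cell suffices.
Otherwise, let $J$ be the exit taken and let $T$ be the time at which the bike enters the fast lane.
Given $J$, the variance of $T$ is at most $Q^{66}$, and its mean is at most
$(r+cm)(\nu+1)\le cD+(r+1)\nu\le(c+1)D$.
By Chebyshev's inequality, $|T-\E[T\mid J]|\le Q^{36}$ with probability at least $1-Q^{-6}$.
In this event $T\le\tau$, and the final cell is determined by the pair $(J,T)$.
This pair has at most $c(2Q^{36}+1)\le Q^{38}$ possible values, which proves the claim.

Let $X$ be the union of the sets $X_s$ over the seeds $s\in S$ that are not heads.
Then $|X|\le Q^{39}=W/Q^3$, and each of the at most $Q$ seeds contributes at most $Q^{-6}$ to the error outside $X$.
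\end{proof}

\paragraph*{\tbs is hard to approximate.}
We reduce from Maximum Independent Set.
Given a graph on $[r]$ and an integer $k\in[r]$, we define a matrix $A$ with $c=2r$ columns as follows. For $i,j\in[r]$:
\begin{itemize}
\item $A(i,i)=2/(r+1)$;
\item $A(i,j)=1/(r+1)$ if $i$ and $j$ are distinct and not adjacent;
\item $A(i,r+j)=1/(r+1)$ if $i$ and $j$ are adjacent.
\end{itemize}
All other entries are zero, so $A$ is stochastic.
We build the street for $A$ with $Q=\max\{2r+3,40\}$, ask for $k$ seeds, and set $\gamma=1$.
We let $u=1/((r+1)W)$ and choose an integer $L$ with
\[
(k+\tfrac14)u\le 1/L\le(k+\tfrac12)u.
\]
Such an integer exists because the allowed interval for $L$ has length at least $W/(4(r+1))\ge1$.

\begin{theorem}\label{thm:tbs}
Ratio $n^{-1/45}$ is NP-hard for \tbs on two-lane streets with $\tau\le n$ and $\gamma=1$.
\end{theorem}
\begin{proof}
Let $S$ be a set of $k$ seeds, and let $I$ and $X$ be as in Lemma~\ref{lem:sim}.
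Let $I_0$ be the set of vertices of $I$ with no neighbor in $I$, which is an independent set.
For every column $j$, we have $(r+1)A(I,j)\le k$, unless $|I|=k$ and $j\in I_0$, in which case $(r+1)A(I,j)=k+1$.

Call a cell $v$ \emph{faulty} if $v\in X$ or $|K(S,v)-K^*(I,v)|\ge u/4$.
By Lemma~\ref{lem:sim}, the number of faulty cells is at most $W/Q^3+4(r+1)W/Q^5\le2W/Q^3$.
A cell that is not faulty is served if its ideal load is at least $(k+\frac34)u$, and it is not served if its ideal load is at most $ku$.
Recall that
\[
K^*(I,y_{j,t})=(r+1)A(I,j)\cdot u\,(1-1/W)^{t-1}.
\]
This exceeds $ku$ only if $j\in I_0$ and $t-1<W\ln(1+1/k)\le W/k$.
Hence $S$ serves at most
\[
|I_0|\Big(\frac Wk+1\Big)+\frac{2W}{Q^3}\le\frac{2W}{k}(|I_0|+1)
\]
cells.
On the other hand, suppose that $S$ consists of the heads of an independent set of size $k$.
By Bernoulli's inequality, the ideal load of $y_{j,t}$ is at least $(k+\frac34)u$ whenever $j\in I$ and $t-1\le W/(4(k+1))$.
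Then $S$ serves at least $kW/(4(k+1))-2W/Q^3\ge W/9$ cells.

Now run an algorithm with ratio $\rho=n^{-1/45}$ for every $k\in[r]$.
Return the largest set $I_0$ found, or a single vertex if all these sets are empty.
When $k$ is the independence number, the two bounds give $|I_0|+1\ge\rho k/18$.
The returned set therefore has size at least $\rho k/36$.
Since $n=O(r^{44})$, we have $\rho=\Omega(r^{-44/45})$, and Theorem~\ref{thm:zuc} applies.
\end{proof}

\paragraph*{\ubs is as hard as on general graphs.}
For \ubs, the street preserves the value of every solution up to a common factor and a small error.

\begin{theorem}\label{thm:ubs}
Let $\rho\in(0,1]$ and $\epsilon>0$ be constants.
\begin{enumerate}
\item If \ubs on two-lane streets with $\tau\le n$ has a polynomial-time algorithm with ratio $\rho$, then \ubs on all instances has one with ratio $\rho-\epsilon$.
\item Ratio $\alpha+\epsilon$ is NP-hard for \ubs on two-lane streets with $\tau\le n$.
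\end{enumerate}
Both statements remain true with $\tau\le n^\delta$ in place of $\tau\le n$, for any constant $\delta>0$.
\end{theorem}
\begin{proof}
Build the street for an arbitrary rational stochastic matrix $A$, and let $\Gamma=\sum_{t=1}^D\sqrt{g(t)}$.
Since $g(t)\ge1/(eW)$ for $t\le W$, we have $\Gamma\ge\sqrt W/2$.
Let $S$, $I$, and $X$ be as in Lemma~\ref{lem:sim}.
The ideal load satisfies $\sum_v\sqrt{K^*(I,v)}=\Gamma\sigma_A(I)$.
We apply \eqref{eq:sqrt} separately outside and inside $X$.
Both load vectors have total mass at most $Q$, and $n\le2Q^2W$, so
\begin{equation}\label{eq:value}
|\sigma_K(S)-\Gamma\sigma_A(I)|
\le\sqrt{2Q^2W\cdot Q^{-5}}+\sqrt{WQ^{-3}\cdot2Q}
\le\frac{2\sqrt W}{Q}\le\frac{4\Gamma}{Q}.
\end{equation}
Let $\mathrm{OPT}\ge1$ be the maximum of $\sigma_A$ over the sets of $k$ rows.
By \eqref{eq:value}, the heads of an optimal set have spread at least $\Gamma(\mathrm{OPT}-4/Q)$.
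If $S$ is a $\rho$-approximate set of $k$ seeds on the street, a second use of \eqref{eq:value} gives
$\sigma_A(I)\ge(\rho-8/Q)\,\mathrm{OPT}$.
Adding rows to $I$ until it has size $k$ does not decrease $\sigma_A(I)$.
Thus, for every constant $\epsilon'>0$, choosing $Q\ge8/\epsilon'$ gives ratio $\rho-\epsilon'$ for maximizing $\sigma_A$.
The first statement follows by taking $A$ to be the (rounded) $\tau$-step matrix of the given instance.

For the second statement, take an instance of Theorem~\ref{thm:bff} with at least one nonempty set, so that its optimum is at least $1$.
Let $R=k|U|\lceil1/\epsilon'\rceil^2$.
The matrix $A$ has $R$ columns for each $a\in U$.
Their entries in row $i$ are $1/(R|U|)$ if $a\in T_i$, and zero otherwise.
One more column completes every row sum to one, and it contributes at most $\sqrt k$ to $\sigma_A(I)$ when $|I|=k$.
Therefore
\[
C(I)\le\sqrt{|U|/R}\;\sigma_A(I)\le C(I)+\epsilon'.
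\]
So ratio $\rho$ on streets gives ratio $\rho-2\epsilon'$ for $C$.
With $\rho=\alpha+\epsilon$ and $\epsilon'=\epsilon/3$, this is NP-hard by Theorem~\ref{thm:bff}.

Finally, we can extend both lanes with polynomially many absorbing cells until $\tau\le n^\delta$.
A new cell has zero load unless it is a seed, and in that case it belongs to $X$.
Hence \eqref{eq:value} still holds.
\end{proof}

\subsection{NP-hardness on one lane}\label{sec:onehard}
We reduce from Exact Cover by 3-Sets.
We are given at least $q$ distinct triples from $[3q]$, with $q\ge3$, and ask whether $q$ of them partition $[3q]$.
Let $B=q^2+1$, and give each triple $C$ the label
\[
z_C=q\sum_{e\in C}B^e-\sum_{e\in[3q]}B^e.
\]
Add the two labels $\pm R$, where $R=q\max_C|z_C|+1$.
All labels are distinct integers, and we assign them to the cells of a one-lane street in increasing order.
The two end cells are absorbing.
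From an inner cell with label $z$ and neighboring labels $z^-<z<z^+$, a bike moves right with probability $(z-z^-)/(z^+-z^-)$, and left otherwise.
We set $k=q$ and $\tau=512\,nq^5R^6$.

\begin{theorem}\label{thm:onehard}
With $\tau$ written in binary, finding an optimal solution of \ubs on one-lane streets is NP-hard.
\end{theorem}
\begin{proof}
The labels of $j\le q$ triples add up to $\sum_e(qn_e-j)B^e$, where $n_e$ is the number of these triples that contain $e$.
Since $|qn_e-j|<B$, the sum vanishes only if $qn_e=j$ for every $e$.
For $j\ge1$, this means that $j=q$ and that the triples form an exact cover.
Hence $q$ labels that include both $R$ and $-R$ cannot add up to zero.
By the choice of $R$, neither can $q$ labels that include exactly one of them.
So some $q$ labels add up to zero if and only if an exact cover exists.

The label of the position of a bike is a martingale that changes by at least $1$ in each step before absorption.
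A bike that starts at label $z$ is thus absorbed at $R$ with probability $\frac12+\frac z{2R}$, and its expected absorption time is at most $R^2$.
By Markov's inequality, for a set $S$ of $q$ seeds, $K(S,\cdot)$ is within $\ell_1$ distance $2qR^2/\tau$ of the limiting loads.
By \eqref{eq:sqrt}, $\sigma_K(S)$ is within $1/(16q^2R^2)$ of
\[
\lambda=\sqrt{q/2+\theta}+\sqrt{q/2-\theta},
\]
where $2R\theta$ is the sum of the labels in $S$.
If $\theta=0$, then $\lambda=\sqrt{2q}$.
Otherwise $|\theta|\ge1/(2R)$, so $\lambda^2=q+\sqrt{q^2-4\theta^2}\le2q-1/(2qR^2)$ and $\lambda\le\sqrt{2q}-1/(4q^2R^2)$.
Therefore the labels of an optimal seed set add up to zero if and only if an exact cover exists.
\end{proof}

\subsection{An approximation scheme on one lane}\label{sec:ptas}
We now let $V=[n]$ and assume only that $P(u,v)=0$ when $|u-v|>1$.
A seed may reach the whole street, so we cannot cut the street into short pieces.
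We cut it instead into pieces that contain few seeds of individual importance.
The algorithm guesses those seeds and finds the others by concave maximization.

To find the cuts, we would like seeds on the left to favor zones on the left, in the sense that $K(s,v')K(s',v)\le K(s,v)K(s',v')$ for $s<s'$ and $v<v'$.
This holds for birth-and-death processes in continuous time \cite{KM}.
In discrete time it fails by more than any constant factor, as shown by two cells that exchange their bikes in every step.
We restore it, up to a constant, by blurring the horizon:
\[
\tK=\sum_{t\ge0}\omega_tP^t,\qquad\text{where }\omega_t=2^{-(t-\tau)^2}.
\]
The matrix $\tK$ appears only in the analysis.
We start with two technical lemmas about it.

\begin{lemma}\label{lem:blur}
We have $K\le\tK$ entrywise, and $\sigma_{\tK}(S)\le13\,\sigma_K(S)$ for every $S\subseteq V$.
\end{lemma}
\begin{proof}
The first claim holds because $\omega_\tau=1$.
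Since a bike moves by at most one cell,
\[
P^{t+1}(S,v)\le\sum_{|u-v|\le1}P^t(S,u)
\qquad\text{and}\qquad
P^{t}(S,v)\le\sum_{|u-v|\le1}P^{t+1}(S,u).
\]
By the subadditivity of the square root, $\sigma_{P^t}(S)$ and $\sigma_{P^{t+1}}(S)$ are within a factor of $3$ of each other.
Thus
\[
\sigma_{\tK}(S)\le\sum_{t\ge0}\sqrt{\omega_t}\,\sigma_{P^t}(S)
\le\sigma_K(S)\sum_{j\in\mathbb Z}2^{-j^2/2}3^{|j|}\le13\,\sigma_K(S).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:cross}
If $s\le s'$ and $v\le v'$, then $\tK(s,v')\,\tK(s',v)\le7\,\tK(s,v)\,\tK(s',v')$.
\end{lemma}
\begin{proof}
We may assume that $s<s'$ and $v<v'$.
For $a,b\ge0$, let $\mathcal R(a,b)$ be the set of pairs $(a',b')$ of nonnegative integers such that $a'+b'=a+b$ and $|a'-b'|\le|a-b|$; when $a=b$, we relax the last condition to $|a'-b'|\le2$.
We claim that
\begin{equation}\label{eq:switch}
P^a(s,v')\,P^b(s',v)\le\sum_{(a',b')\in\mathcal R(a,b)}P^{a'}(s,v)\,P^{b'}(s',v').
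\end{equation}
Fix a staircase of index pairs $(i,j)$ from $(0,0)$ to $(a,b)$ as follows.
If $a\ge b$, increase $i$ and $j$ by one alternately, starting with $i$, until $(b,b)$ is reached, and then increase only $i$.
If $a<b$, exchange the roles of the two indices.
Along the staircase, $i-j$ lies between $0$ and $a-b$ when $a\ne b$, and in $\{0,1\}$ when $a=b$.

Take a walk $x_0,\dots,x_a$ from $s$ to $v'$ and a walk $y_0,\dots,y_b$ from $s'$ to $v$, both of positive probability.
Along the staircase, the integer $y_j-x_i$ starts positive, ends negative, and changes by at most one in each move.
So there is a first pair $(i,j)$ with $x_i=y_j$.
Exchanging the tails there gives the walks
\[
x_0,\dots,x_i,y_{j+1},\dots,y_b\qquad\text{and}\qquad y_0,\dots,y_j,x_{i+1},\dots,x_a
\]
from $s$ to $v$ and from $s'$ to $v'$, with the same product of probabilities.
Their lengths are $a'=b+(i-j)$ and $b'=a-(i-j)$.
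Thus $a'-b'=2(i-j)-(a-b)$, and $(a',b')\in\mathcal R(a,b)$.
For fixed $(a,b)$ this map is injective: the prefixes are unchanged, so $(i,j)$ is also the first pair of the staircase at which the new walks meet, and the exchange can be undone.
This proves \eqref{eq:switch}.

We multiply \eqref{eq:switch} by $\omega_a\omega_b$ and sum over $a,b\ge0$.
When $a+b=a'+b'$, we have
\[
\frac{\omega_a\omega_b}{\omega_{a'}\omega_{b'}}=2^{((a'-b')^2-(a-b)^2)/2}.
\]
Fix $(a',b')$, and consider the pairs $(a,b)$ with $(a',b')\in\mathcal R(a,b)$.
For each integer $h\ge0$, at most two of them have $|a-b|=|a'-b'|+2h$, and for these the quotient is at most $4^{-h}$.
The only other possibility is $a=b$ with $|a'-b'|=2$, where the quotient is $4$.
So the coefficient of $P^{a'}(s,v)P^{b'}(s',v')$ in the sum is at most $(8/3+4)\,\omega_{a'}\omega_{b'}\le7\,\omega_{a'}\omega_{b'}$.
\end{proof}

For a set $Z$ of zones, let $\sigma^Z(S)=\sum_{v\in Z}\sqrt{K(S,v)}$.
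For seed sets $H\subseteq T$, let
\[
\Phi^Z(H,T)=\sum_{v\in Z}\E\sqrt{K(H,v)+\sum_{s\in T\setminus H}Y_s\,K(s,v)},
\]
where the $Y_s$ are independent Poisson variables with mean $1$.
This is the spread on $Z$ when the seeds outside $H$ receive random numbers of batches.
The next lemma shows that every solution splits into pieces in which this noise is harmless, provided that a constant number of seeds per piece are exempt from it.

\begin{lemma}\label{lem:structure}
Let $O\subseteq V$, $0<\eta\le1/10$, and $M=\lceil7/\eta^3\rceil$.
There are a partition of $V$ into consecutive nonempty intervals $J_1,\dots,J_p$, a partition of $V$ into consecutive and possibly empty intervals $Z_1,\dots,Z_p$, and sets $H_i\subseteq O\cap J_i$ with $|H_i|\le M$, such that
\[
\sum_{i=1}^p\Phi^{Z_i}(H_i,O\cap J_i)\ge(1-26\,\eta^{1/4})\,\sigma_K(O).
\]
\end{lemma}
\begin{proof}
Let $\ell_v=\tK(O,v)$.
We ignore the zones with $\ell_v=0$, which contribute nothing to $\sigma_K(O)$.
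For every other zone, $w_v(s)=\tK(s,v)/\ell_v$ is a probability distribution on $O$.
By Lemma~\ref{lem:cross},
\begin{equation}\label{eq:mlr}
w_{v'}(s)\,w_v(s')\le7\,w_v(s)\,w_{v'}(s')\qquad\text{for } s\le s',\ v\le v'.
\end{equation}
Call a seed $s\in O$ \emph{heavy} if $w_u(s)\ge\eta$ for some zone $u$.
The \emph{core} of a zone $v$ is
\[
C_v=\Big\{s\in O:\ \sum_{s'\le s}w_v(s')\ge\eta\ \text{ and }\ \sum_{s'\ge s}w_v(s')\ge\eta\Big\}.
\]
It is obtained from $O$ by deleting a prefix and a suffix, each of weight less than $\eta$.
Hence $w_v(C_v)\ge1-2\eta$.

\emph{A core contains at most $7/\eta^2$ heavy seeds.}
Let $s\in C_v$ satisfy $w_u(s)\ge\eta$.
If $u\ge v$, then \eqref{eq:mlr} gives $w_u(s)w_v(s')\le7w_v(s)w_u(s')$ for all $s'\ge s$.
If $u\le v$, it gives the same inequality for all $s'\le s$.
In both cases, summing over $s'$ yields $\eta^2\le7w_v(s)$.
The claim follows because $w_v$ has total mass one.

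\emph{Cutting the seeds.}
Number the heavy seeds from left to right, and choose a residue modulo $M$ uniformly at random.
Cut $V$ just to the right of every heavy seed whose number has this residue.
Let $J_1,\dots,J_p$ be the nonempty intervals obtained, and let $H_i$ be the set of heavy seeds in $J_i$, so that $|H_i|\le M$.
Call a zone $v$ \emph{good} if $C_v$ lies in a single interval $J_{i(v)}$, and \emph{bad} otherwise.
A zone is bad only if we cut at a heavy seed of its core, which has probability at most $7/(\eta^2M)\le\eta$.
We can therefore fix a residue for which
\begin{equation}\label{eq:bad}
\sum_{v\text{ bad}}\sqrt{\ell_v}\le\eta\,\sigma_{\tK}(O).
\end{equation}

\emph{Cutting the zones.}
Suppose that two good zones $v<v'$ have $i(v)>i(v')$.
Then $C_{v'}$ lies entirely to the left of $C_v$.
Summing \eqref{eq:mlr} over $s\in C_{v'}$ and $s'\in C_v$ gives $(1-2\eta)^2\le7(2\eta)^2$, which is false for $\eta\le1/10$.
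So $i(v)$ is nondecreasing on the good zones, and we can choose the intervals $Z_i$ so that each good zone $v$ lies in $Z_{i(v)}$.

\emph{Bounding the loss.}
For a good zone $v$ and $i=i(v)$, let
\[
X_v=K(H_i,v)+\sum_{s\in(O\cap J_i)\setminus H_i}Y_s\,K(s,v).
\]
Since $C_v\subseteq J_i$ and $K\le\tK$, we have $|\E X_v-K(O,v)|\le2\eta\ell_v$.
The seeds in the sum are not heavy, so each satisfies $K(s,v)\le\eta\ell_v$.
The variance of $X_v$ is the sum of their squares $K(s,v)^2$, and it is thus at most $\eta\ell_v^2$.
It follows that $\E|X_v-K(O,v)|\le(2\eta+\sqrt\eta)\ell_v\le2\sqrt\eta\,\ell_v$.
By \eqref{eq:sqrt} and Jensen's inequality,
\[
\E\sqrt{X_v}\ge\sqrt{K(O,v)}-\sqrt2\,\eta^{1/4}\sqrt{\ell_v}.
\]
We sum over the good zones, and use \eqref{eq:bad} and $K(O,v)\le\ell_v$ for the bad ones.
The total loss is at most $(\sqrt2\,\eta^{1/4}+\eta)\,\sigma_{\tK}(O)\le2\eta^{1/4}\sigma_{\tK}(O)$.
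Lemma~\ref{lem:blur} completes the proof.
\end{proof}

Each piece can be solved with the relaxation of \cite{DRY} and the rounding of \cite{AS}.

\begin{lemma}\label{lem:relax}
Let $Z\subseteq V$, $H\subseteq J\subseteq V$, an integer $b$ with $|H|\le b\le|J|$, and $\xi>0$ be given.
In time polynomial in the input length and in $1/\xi$, we can find a set $S\subseteq J$ of size $b$ such that $\sigma^Z(S)\ge\Phi^Z(H,T)-\xi$ for every set $T$ of size $b$ with $H\subseteq T\subseteq J$.
\end{lemma}
\begin{proof}
We have $\sqrt y=\int_0^\infty(1-e^{-ty})\,d\mu(t)$, where $d\mu(t)=t^{-3/2}\,dt/(2\sqrt\pi)$.
Let $c_{sv}(t)=1-e^{-tK(s,v)}$.
On the polytope of all $x\in[0,1]^{J\setminus H}$ with $\sum_sx_s=b-|H|$, define
\begin{align*}
F(x)&=\sum_{v\in Z}\int_0^\infty\Big(1-e^{-tK(H,v)}\prod_s\big(1-x_sc_{sv}(t)\big)\Big)\,d\mu(t),\\
\Psi(x)&=\sum_{v\in Z}\int_0^\infty\Big(1-e^{-tK(H,v)}\prod_se^{-x_sc_{sv}(t)}\Big)\,d\mu(t).
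\end{align*}
If $x$ is the indicator vector of $T\setminus H$, then $F(x)=\sigma^Z(T)$.
We also have $\Psi(x)=\Phi^Z(H,T)$, because $\E\, e^{-tY_sK(s,v)}=e^{-c_{sv}(t)}$.
Three further properties hold for each integrand separately: $F\ge\Psi$, the function $\Psi$ is concave, and $F$ is convex along every direction that raises one coordinate and lowers another at the same rate.

The algorithm first maximizes $\Psi$.
While $x$ is not integral, it has at least two fractional coordinates, since their sum over $J\setminus H$ is an integer.
The algorithm moves mass between two of them, to the endpoint of the feasible segment with the larger value of $F$.
By convexity $F$ does not decrease, and one more coordinate becomes integral.
The final vector, together with $H$, gives a set $S$ of size $b$ with $\sigma^Z(S)\ge\max\Psi$.

It remains to make the computation finite.
Each integrand lies in $[0,\min\{1,nt\}]$ and is $n$-Lipschitz in $t$.
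We truncate the integrals at both ends and use a uniform grid in between.
This replaces $\mu$ by a positive discrete measure whose number of atoms and total mass are polynomial in $n$ and $1/\xi$, and it changes $F$ and $\Psi$ by at most $\xi/4$ everywhere.
The three properties are preserved.
The new $\Psi$ has a polynomially bounded gradient, so projected gradient ascent maximizes it within $\xi/4$ in polynomial time.
These errors add up to $3\xi/4$, which leaves $\xi/4$ for arithmetic rounding.
\end{proof}

We can now combine the pieces by dynamic programming.

\begin{theorem}\label{thm:ptas}
For every $\epsilon\in(0,1)$, \ubs on one-lane streets has a deterministic algorithm with ratio $1-\epsilon$.
Its running time is $n^{O(\epsilon^{-12})}$ times a polynomial in the input length, for arbitrary transition probabilities and $\tau$ written in binary.
\end{theorem}
\begin{proof}
Let $\eta=(\epsilon/52)^4$, $M=\lceil7/\eta^3\rceil=O(\epsilon^{-12})$, and $\xi=\epsilon/(4n)$.
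Consider every nonempty interval $J$, every possibly empty interval $Z$, and every integer $b$ with $0\le b\le|J|$.
Run Lemma~\ref{lem:relax} for all $H\subseteq J$ with $|H|\le\min\{M,b\}$, and let $S(J,Z,b)$ be the output with the largest value of $\sigma^Z$.
This takes $n^{M+O(1)}$ calls in total.

Next, find two partitions $(J_i)$ and $(Z_i)$ of $V$ into equally many consecutive intervals, and budgets $b_i$ with sum $k$, that maximize
\[
\sum_i\sigma^{Z_i}\big(S(J_i,Z_i,b_i)\big).
\]
Dynamic programming does this in polynomial time.
A state records the number of cells covered so far by each of the two partitions and the budget spent, and a transition appends one triple $(J,Z,b)$.

The algorithm returns the union $S$ of the chosen sets.
It has size $k$ because the $J_i$ are disjoint, and $\sigma_K(S)$ is at least the displayed sum because the $Z_i$ are disjoint.
Let $O$ be an optimal solution.
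The partitions of Lemma~\ref{lem:structure}, with $b_i=|O\cap J_i|$, are among the candidates and have at most $n$ parts.
By Lemmas~\ref{lem:structure} and~\ref{lem:relax}, and since $\sigma_K(O)\ge1$,
\[
\sigma_K(S)\ge(1-\epsilon/2)\,\sigma_K(O)-n\xi\ge(1-3\epsilon/4)\,\sigma_K(O).
\]
The remaining $\epsilon/4$ covers the finite precision used to evaluate $K$ and the square roots.
\end{proof}

\section{Conclusion}
We have found the width at which a grid stops making \ubs easier to approximate when the horizon is part of the input.
One lane admits an approximation scheme.
Two lanes admit only the constant ratios of general graphs, up to an arbitrarily small loss.
In particular, unless P${}={}$NP, the $1-1/e$ guarantee of \cite{CS} cannot be raised to a constant above $0.7731\ldots$ by assuming planarity, degree at most three, pathwidth two, and rides between adjacent cells, even all together.

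Our hard streets contain cells that bikes leave very rarely, and adjacent cells with no rides between them.
It remains open whether the lower bounds survive when all probabilities between adjacent cells are bounded away from zero.
We also do not know whether the approximation scheme extends from paths to trees, or how well \tbs can be approximated on one lane.

\end{document}
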